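# Symmetry reduction of copositive hierarchies via two sets of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobre and Vera described the matrices that lie in a given level of their approximation hierarchies for the copositive cone and are invariant under a permutation group. Their description has one sum of squares for each orbit of monomial multipliers, and an explicit linear system indexed by orbits. We give a short proof of this description for every level and every permutation group, transitive or not.

The proof writes the multipliers in a second set of variables, which turns a whole certificate into one polynomial. The symmetry conditions on the certificate then say that this polynomial is invariant. Both sides of the reduced linear system come from a single count of orbits of pairs.

## 1 Introduction

Optimization over the copositive cone is NP-hard, so the cone is commonly replaced by a tractable subcone. Hierarchies of such subcones were introduced by Parrilo [7], by de Klerk and Pasechnik [5], and by Peña, Vera and Zuluaga [8]. In each case, membership is certified by writing a form as a sum of monomials times sums of squares. The number of summands grows quickly with the level.

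When the data are invariant under a permutation group, most summands can be redundant. Dobre and Vera [3] made this precise for a family of cones $\mathbb H^r_k$ that includes all three hierarchies. Their Theorem 1 gives certificates whose summands are permuted by the group. Their Theorem 2 turns this into an explicit reduced system, which they applied to crossing numbers and stability numbers. The underlying principle, that solutions of an invariant convex problem may be averaged, was developed for sums of squares by Gatermann and Parrilo [4].

Similar reductions have since been obtained for other certificates. Moustrou, Naumann, Riener, Theobald and Verdure [6, Theorem 3.1 and Corollary 4.3] treat AM/GM certificates. Brosch and Schmucker [1, Theorem B.3] treat sums of squares multiplying constraints that the group permutes. These proofs work with the family of summands, which is averaged and regrouped orbit by orbit. Explicit equations such as those of [3, Theorem 2] then require a further expansion in orbit bases.

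### 1.1 Our Contribution

We prove Theorems 1 and 2 of [3] with the same hypotheses and the same constants. The statements are due to Dobre and Vera, and our contribution is the proof. It replaces the sum $\sum_\beta x^\beta\sigma_\beta(x)$ by
$$S(x,y)=\sum_\beta y^\beta\sigma_\beta(x).$$
The first expression forgets the individual summands, while the second remembers them. A certificate can therefore be averaged, and expanded in a basis, like any other polynomial. The form to be certified lifts to the same space, so one formula serves for both sides of the linear system. Table 1 shows the effect.

| Step | Proof in [3] | Present proof |
|---|---|---|
| Theorem 1 | Three chains of reindexed sums | Average $S$ |
| Theorem 2, right side of (i) | Regrouping by orbits, then nested group averages, (6)–(8) there | Set $y=x$ in a basis expansion |
| Theorem 2, left side of (i) | A separate computation, (9) there | The same formula |
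| Theorem 2, converse | Rebuild the summands from representatives | No separate argument |

Table 1: Comparison of the proofs

The ingredients are familiar. Averaging is used as in [4]. Introducing a new variable for each constraint and substituting back is a known device in real algebra; see Schweighofer [9]. The correspondence between orbits of pairs and orbits of a stabilizer is classical [2, Section 3.2]. We prove everything that we use.

## 2 Preliminaries

### 2.1 The hierarchy

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices, and let $e$ be the all-ones vector. Put $\mathbb N^n_d=\{\beta\in\mathbb N^n:|\beta|=d\}$, which is empty for $d<0$. Let $\Sigma_d$ be the convex cone of forms of degree $d$ that are sums of squares, including zero. Thus $\Sigma_0=\mathbb R_+$, and $\Sigma_d=\{0\}$ for odd $d$.

Fix integers $r,k\ge0$, and write
$$f_M(x)=(e^\top x)^r\,x^\top Mx,\qquad B=\{\beta\in\mathbb N^n: r+2-k\le|\beta|\le r+2\}.$$
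The cone studied in [3] is
$$\mathbb H^r_k=\Big\{M\in\mathbb S:\ f_M(x)=\sum_{\beta\in B}x^\beta\sigma_\beta(x)\ \text{ for some }\sigma_\beta\in\Sigma_{r+2-|\beta|}\Big\}.\tag{1}$$
Allowing inhomogeneous sums of squares of degree at most $r+2-|\beta|$ gives the same cone, as one sees by keeping the terms of degree $r+2$. The choices $k=0$, $k=2$ and $k\ge r+2$ give the hierarchies of [5], [8] and [7], respectively [3, Section 2.1]. Our proofs use only (1).

### 2.2 Invariant polynomials

Let $G$ be a group of $n\times n$ permutation matrices. It acts on exponents by $\beta\mapsto P\beta$ and on matrices by $M\mapsto P^\top MP$. It acts on polynomials in $x$, or in two vectors of $n$ variables $x$ and $y$, by
$$f^P(x)=f(Px),\qquad S^P(x,y)=S(Px,Py).$$
Since $(Px)^{P\beta}=x^\beta$, orbits of monomials correspond to orbits of exponents. We write $\mathrm{Orb}_G(U)$ for the set of orbits in $U$, and $U^G$ for the invariant elements of $U$. The group average $R_G(u)=|G|^{-1}\sum_{P\in G}u^P$ is always invariant.

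**Lemma 1.** *If $u$ is a monomial, then $R_G(u)$ is the arithmetic mean of the monomials in its orbit. These means, one for each orbit of monomials of degree $d$, are a basis of the invariant forms of degree $d$.*

*Proof.* The map $P\mapsto u^P$ takes each of its values equally often. A form is invariant exactly when its coefficients are constant on orbits, and distinct orbits are disjoint. □

For $\mathcal U\in\mathrm{Orb}_G(\mathbb N^n_d)$, let $p_{\mathcal U}(x)=|\mathcal U|^{-1}\sum_{\gamma\in\mathcal U}x^\gamma$ be the corresponding basis element. For $\mathcal J\in\mathrm{Orb}_G(\mathbb N^n_2)$, let $E^{\mathcal J}\in\mathbb S$ be the matrix with $x^\top E^{\mathcal J}x=p_{\mathcal J}(x)$. These matrices are the basis of $\mathbb S^G$ used in [3].

## 3 Representing $(\mathbb H^r_k)^G$ in two sets of variables

A *certificate* is a polynomial
$$S(x,y)=\sum_{\beta\in B}y^\beta\sigma_\beta(x),\qquad\sigma_\beta\in\Sigma_{r+2-|\beta|}.$$
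By (1), $M\in\mathbb H^r_k$ exactly when $f_M(x)=S(x,x)$ for some certificate $S$. Setting $y=x$ commutes with the action of $G$, and hence with $R_G$.

For any polynomial $S=\sum_\beta y^\beta\sigma_\beta(x)$, the identity $(Py)^{P\beta}=y^\beta$ gives
$$S(Px,Py)=\sum_\beta y^\beta\,\sigma_{P\beta}(Px).\tag{2}$$
Permuting variables preserves sums of squares, so $G$ maps the convex set of certificates to itself.

**Theorem 1** (Dobre and Vera). *Let $G$ be any group of $n\times n$ permutation matrices, let $r,k\ge0$, and let $M\in\mathbb S$. Then $M\in(\mathbb H^r_k)^G$ if and only if there are $\sigma_\beta\in\Sigma_{r+2-|\beta|}$, for $\beta\in B$, such that*

*(i) $(e^\top x)^r x^\top Mx=\sum_{\beta\in B}x^\beta\sigma_\beta(x)$;*

*(ii) $\sigma_{P\beta}(x)=\sigma_\beta(P^\top x)$ for all $\beta\in B$ and $P\in G$.*

*Proof.* By (2), the two conditions say that $S=\sum_\beta y^\beta\sigma_\beta(x)$ is an invariant certificate with $S(x,x)=f_M(x)$. Also, $M$ is invariant if and only if $f_M$ is, because $f_M(Px)=f_{P^\top MP}(x)$ and $M\mapsto f_M$ is injective.

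If $M\in(\mathbb H^r_k)^G$, take a certificate $S$ with $S(x,x)=f_M(x)$. Then $R_G(S)$ is an invariant certificate, and at $y=x$ it equals $R_G(f_M)=f_M$. Conversely, if $S$ is an invariant certificate with $S(x,x)=f_M(x)$, then $M\in\mathbb H^r_k$ and $f_M$ is invariant. □

Condition (ii) contains both reductions of [3]. One summand determines all the others in its orbit, which is the *outer* reduction. Each $\sigma_\beta$ is invariant under the stabilizer of $\beta$, which is the *inner* reduction. To make these explicit, we choose coordinates for the invariant forms in $(x,y)$.

For $0\le j\le r+2$ and $\mathcal O\in\mathrm{Orb}_G(\mathbb N^n_{r+2-j})$, choose $\beta_{\mathcal O}\in\mathcal O$ and let $G_{\mathcal O}=\mathrm{Fix}_G(\beta_{\mathcal O})$ be its stabilizer. For each $\mathcal I\in\mathrm{Orb}_{G_{\mathcal O}}(\mathbb N^n_j)$, choose $\alpha^{\mathcal O}_{\mathcal I}\in\mathcal I$. Given a real array $s=(s^{\mathcal O}_{\mathcal I})$ indexed by all these pairs $(\mathcal O,\mathcal I)$, put
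$$S_s(x,y)=\sum_{\mathcal O,\mathcal I}|\mathcal O|\,s^{\mathcal O}_{\mathcal I}\,R_G\big(y^{\beta_{\mathcal O}}x^{\alpha^{\mathcal O}_{\mathcal I}}\big).$$

**Lemma 2.** *Every invariant form of degree $r+2$ in $(x,y)$ equals $S_s$ for exactly one array $s$. Moreover:*

*(a) The coefficient of $y^{\beta_{\mathcal O}}$ in $S_s$ is $\sum_{\mathcal I}s^{\mathcal O}_{\mathcal I}R_{G_{\mathcal O}}(x^{\alpha^{\mathcal O}_{\mathcal I}})$. Thus $s^{\mathcal O}_{\mathcal I}$ is $|\mathcal I|$ times the coefficient of $y^{\beta_{\mathcal O}}x^{\alpha^{\mathcal O}_{\mathcal I}}$.*

*(b) The coordinate of $S_s(x,x)$ on the basis element $p_{\mathcal U}$ is $\sum|\mathcal O|\,s^{\mathcal O}_{\mathcal I}$, summed over the pairs with $\beta_{\mathcal O}+\alpha^{\mathcal O}_{\mathcal I}\in\mathcal U$.*

*Proof.* Every pair $(\beta,\alpha)$ can be moved by $G$ to a pair whose first entry is some $\beta_{\mathcal O}$. Two such pairs lie in the same orbit exactly when their first entries agree and their second entries lie in the same $G_{\mathcal O}$-orbit. So the pairs $(\beta_{\mathcal O},\alpha^{\mathcal O}_{\mathcal I})$ represent each orbit once, and Lemma 1 gives the first claim.

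In the orbit of $(\beta_{\mathcal O},\alpha^{\mathcal O}_{\mathcal I})$, the pairs with first entry $\beta_{\mathcal O}$ form the set $\{\beta_{\mathcal O}\}\times\mathcal I$. Every other first entry in $\mathcal O$ occurs equally often, so the orbit has $|\mathcal O||\mathcal I|$ elements. Each of its monomials therefore has coefficient $s^{\mathcal O}_{\mathcal I}/|\mathcal I|$ in $S_s$, which is (a).

Setting $y=x$ sends $R_G(y^\beta x^\alpha)$ to $R_G(x^{\beta+\alpha})=p_{\mathcal U}$, where $\mathcal U$ is the orbit of $\beta+\alpha$. This is (b). □

Below, $\binom r\alpha=r!/(\alpha_1!\cdots\alpha_n!)$.

**Theorem 2** (Dobre and Vera). *Let $G$ be any group of $n\times n$ permutation matrices, let $r,k\ge0$, and let $M=\sum_{\mathcal J\in\mathrm{Orb}_G(\mathbb N^n_2)}m_{\mathcal J}E^{\mathcal J}$ with $m_{\mathcal J}\in\mathbb R$. Then $M\in(\mathbb H^r_k)^G$ if and only if there are real numbers $s^{\mathcal O}_{\mathcal I}$, for $0\le j\le k$, $\mathcal O\in\mathrm{Orb}_G(\mathbb N^n_{r+2-j})$ and $\mathcal I\in\mathrm{Orb}_{G_{\mathcal O}}(\mathbb N^n_j)$, with the following properties.*

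*(i) For every $\mathcal U\in\mathrm{Orb}_G(\mathbb N^n_{r+2})$,*
$$\sum_{\substack{\mathcal J\in\mathrm{Orb}_G(\mathbb N^n_2)\\ \mathcal I\in\mathrm{Orb}_{G_{\mathcal J}}(\mathbb N^n_r)\\ \beta_{\mathcal J}+\alpha^{\mathcal J}_{\mathcal I}\in\mathcal U}}\binom{r}{\alpha^{\mathcal J}_{\mathcal I}}|\mathcal I|\,m_{\mathcal J}\;=\;\sum_{j=0}^k\ \sum_{\substack{\mathcal O\in\mathrm{Orb}_G(\mathbb N^n_{r+2-j})\\ \mathcal I\in\mathrm{Orb}_{G_{\mathcal O}}(\mathbb N^n_j)\\ \beta_{\mathcal O}+\alpha^{\mathcal O}_{\mathcal I}\in\mathcal U}}|\mathcal O|\,s^{\mathcal O}_{\mathcal I}.$$

*(ii) For every $0\le j\le k$ and $\mathcal O\in\mathrm{Orb}_G(\mathbb N^n_{r+2-j})$,*
$$\sum_{\mathcal I\in\mathrm{Orb}_{G_{\mathcal O}}(\mathbb N^n_j)}s^{\mathcal O}_{\mathcal I}\,R_{G_{\mathcal O}}\big(x^{\alpha^{\mathcal O}_{\mathcal I}}\big)\in\Sigma_j.$$

*Proof.* By Theorem 1 and Lemma 2, $M\in(\mathbb H^r_k)^G$ if and only if some $S_s$ is a certificate with $S_s(x,x)=f_M(x)$. We translate these two requirements.

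By (2) and invariance, the coefficients in $S_s$ of the monomials $y^\beta$, $\beta\in\mathcal O$, differ only by permutations of the variables. So it suffices to test the coefficient of $y^{\beta_{\mathcal O}}$. By Lemma 2(a), $S_s$ is a certificate exactly when $s$ vanishes for $j>k$ and (ii) holds.

The form $(e^\top x)^r\,y^\top My$ is invariant, so it equals $S_t$ for some array $t$. Its coefficient of $y^{\beta_{\mathcal J}}x^\alpha$ is $\binom r\alpha m_{\mathcal J}/|\mathcal J|$. Hence Lemma 2(a) gives
$$|\mathcal J|\,t^{\mathcal J}_{\mathcal I}=\binom r{\alpha^{\mathcal J}_{\mathcal I}}|\mathcal I|\,m_{\mathcal J}\qquad\text{for }\mathcal J\in\mathrm{Orb}_G(\mathbb N^n_2),$$
and all other entries of $t$ are zero. Since $f_M(x)=S_t(x,x)$, the remaining requirement is $S_t(x,x)=S_s(x,x)$. By Lemma 2(b), this is (i). □

The proof also explains the weights in (i). On each side, a term is the sum of the coefficients of a form in $(x,y)$ over one orbit of pairs. For a fixed invariant $M$, the linear map $s\mapsto S_s$ is a bijection between the solutions in Theorem 2 and those in Theorem 1.

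## 4 An example: the pentagon

We illustrate the normalizations with $r=1$, $k=2$, and the dihedral group acting on $x_0,\dots,x_4$. Let $m_0,m_1,m_2$ be the coordinates of $M$ on the orbits of $x_0^2$, $x_0x_1$, $x_0x_2$.

For $j=0$ there is one nonnegative variable $c_{\mathcal U}$ for each of the five orbits of cubic monomials. The variables with $j=1$ vanish, because $\Sigma_1=\{0\}$. For $j=2$ there is a single orbit $\mathcal O$, represented by $x_0$. Its stabilizer is generated by $i\mapsto-i \pmod 5$ and has nine orbits on quadratic monomials. Write $s_{ab}$ for the variable attached to the orbit of $x_ax_b$. Table 2 lists condition (i).

| Representative of $\mathcal U$ | Left side | Right side |
|---|---|---|
| $x_0^3$ | $m_0$ | $5s_{00}+5c_1$ |
| $x_0^2x_1$ | $2m_0+2m_1$ | $5(s_{11}+s_{01})+10c_2$ |
| $x_0^2x_2$ | $2m_0+2m_2$ | $5(s_{22}+s_{02})+10c_3$ |
| $x_0x_1x_2$ | $2m_1+m_2$ | $5(s_{12}+s_{14})+5c_4$ |
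| $x_0x_1x_3$ | $m_1+2m_2$ | $5(s_{13}+s_{23})+5c_5$ |

Table 2: The reduced system for the pentagon

The Horn matrix has entries $1$ on the diagonal and on the edges of the pentagon, and $-1$ elsewhere. Its coordinates are $(m_0,m_1,m_2)=(5,10,-10)$, so the left sides are $5,30,-10,10,-10$.

Take the stabilizer-invariant square $(x_0+x_1+x_4-x_2-x_3)^2$. Summing its coefficients over orbits gives
$$s_{00}=1,\quad s_{11}=s_{22}=s_{14}=s_{23}=2,\quad s_{01}=4,\quad s_{02}=s_{12}=s_{13}=-4.$$
All five equations hold with $c_4=4$ and the other $c_i$ equal to zero. This recovers Parrilo's certificate [7] that the Horn matrix lies in $\mathbb H^1_2$.
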